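# Mean squared error of exact ridge estimators in logistic regression: A classification of designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, a sufficiently small ridge penalty always lowers the mean squared error (MSE). For the event probabilities in logistic regression, Blagus and Goeman proved the analogous result for one-step approximations in saturated models. We treat the fully iterated ridge estimator for any fixed full-rank design with an intercept and at least one further parameter. Our criterion is the exact MSE of the fitted probabilities at the design points. If the covariate patterns are in general position, every sufficiently small penalty $\lambda$ improves each fitted probability over the maximum likelihood estimator (MLE), by an amount of order $\lambda\log(1/\lambda)$. This holds for all group sizes and under misspecification. When only the intercept is left unpenalized, general position is also necessary: every other design has group sizes and true coefficients for which the MLE is strictly better than the ridge estimator for every $\lambda>0$. For designs in general position, with a correct model and proportionally growing groups, we also study how much shrinkage is beneficial. In saturated models the threshold has a positive, possibly infinite, limit. In every unsaturated model with an unpenalized intercept, there are group proportions and coefficients for which it is doubly exponentially small in the sample size.

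**KEYWORDS:** event probability, finite-sample risk, general position, separation, shrinkage

## 1 | INTRODUCTION

A classical argument for ridge regression is that, in the linear model, some positive penalty always gives a smaller mean squared error (MSE) than least squares (Hoerl & Kennard, 1970; Theobald, 1974). Ridge estimators were carried over to logistic regression by Schaefer et al. (1984) and le Cessie and van Houwelingen (1992), with justifications based on large-sample approximations. An exact result is harder to obtain. The estimator has no closed form, the probabilities are nonlinear in the coefficients, and the maximum likelihood estimator (MLE) of the coefficients is infinite whenever the sample is separated (Albert & Anderson, 1984).

Blagus and Goeman (2020) gave a nonasymptotic result for the estimated probabilities. For a single categorical predictor and three ridge penalties, they showed that a little shrinkage reduces the overall MSE (their Theorem 1) and the MSE in each category (their Theorem 7). Their estimators are one-step approximations, and they left open both the fully iterated estimator and models with continuous predictors. Later work has handled general predictors by approximating the risk. Šinkovec et al. (2020) showed that a plug-in version of the asymptotic MSE of the coefficients is minimized at a positive penalty. The most general result known to us is that of Iwasawa (2026, Theorems 1 and 2): in a broad class of likelihood models, a small penalty reduces a first-order approximation to the MSE of the coefficients and of the predictions.

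In this paper, we approximate neither the estimator nor its risk, and we ask for which fixed designs with an intercept a little shrinkage always helps. We show that it does whenever the distinct covariate patterns are in general position (Theorem 1). This class contains the saturated models, all models with one covariate and, with probability one, all designs drawn from a continuous density. For the usual penalty, which leaves the intercept free, the class cannot be enlarged. For any other design, there are group sizes and a correctly specified model for which every positive penalty increases the MSE (Theorem 4).

Next, we ask how little "a little" must be. For designs in general position and correctly specified models, we identify a coefficient whose sign, when nonzero, decides the answer as the groups grow proportionally. Either the threshold for beneficial shrinkage has a positive limit, or it is doubly exponentially small in the sample size (Theorem 2). The first case always holds in saturated models. With a free intercept, the second case occurs for some group proportions and coefficients in every unsaturated design in general position (Theorem 3).

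The proofs rest on the behavior of the fit in separated samples. The connection between vanishing penalties and maximum-margin directions was studied by Rosset et al. (2004). Our proof of Theorem 4 splits a sample into a separated and an overlapping part, as do Geyer (2009) and Ji and Telgarsky (2018). We also use inequalities of Hoffman (1952) and Stewart (1989).

Sections 2 and 3 introduce the model and the estimators. Sections 4 to 6 state the results, and Section 7 gives examples. All proofs are in the Appendix.

## 2 | MODEL AND ASSUMPTIONS

Let $x_1,\dots,x_K\in\mathbb R^p$ be fixed covariate patterns, forming the rows of a matrix $X$. At pattern $k$ there are $a_k$ subjects, of whom $y_k$ experience the event. The counts are independent, with $y_k\sim\mathrm{Bin}(a_k,\pi_k)$. Ungrouped data correspond to $a_k=1$. Write $n=\sum_k a_k$, $A=\operatorname{diag}(a_1,\dots,a_K)$ and $\bar y=A^{-1}y$.

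Let $\sigma(t)=1/(1+e^{-t})$, applied to vectors componentwise, and let $w=\sigma(1-\sigma)$. We fit the model $\pi=\sigma(X\beta)$, whose log-likelihood is

$$
l(\beta)=\sum_{k=1}^K\left\{y_kx_k^T\beta-a_k\log\left(1+e^{x_k^T\beta}\right)\right\}.
$$

The true vector $\pi$ need not belong to this model unless we say so.

**Assumption 1.** The rows of $X$ are distinct, $X$ has rank $p\ge2$, and $X\iota=\mathbf 1$ for some $\iota\in\mathbb R^p$.

**Assumption 2.** $a_k\ge1$ and $0<\pi_k<1$ for $k=1,\dots,K$.

The vector $\iota$ represents the intercept. Since $x_k^T\iota=1$ for all $k$, no two rows are parallel.

We say that $X$ is *in general position* if every $p$ of its rows are linearly independent. Equivalently, no affine hyperplane of the $(p-1)$-dimensional covariate space contains $p$ patterns. The condition places no restriction on replication. We call $X$ *saturated* if $K=p$; a saturated design is in general position.

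## 3 | EXACT RIDGE ESTIMATORS

For $\lambda>0$, let $\hat\beta(\lambda)$ maximize $l(\beta)-\frac\lambda2\beta^TP\beta$, and put $\hat\pi(\lambda)=\sigma(X\hat\beta(\lambda))$.

**Assumption 3.** The symmetric matrix $P$ is either positive definite (a *full penalty*) or positive semidefinite with null space spanned by $\iota$ (a *slope penalty*).

Assumptions 1 to 3 are in force throughout. The usual ridge penalty with a free intercept is a slope penalty, however the covariates are scaled. The three penalties of Blagus and Goeman (2020) correspond to $X=I$. Their first is a full penalty, and the other two are slope penalties.

Call a sample *degenerate* if $P$ is a slope penalty and $y=0$ or $y=a$. The intercept then diverges, and we set $\hat\pi(\lambda)=\bar y$, which is the limit along any maximizing sequence. For all other samples, the penalized log-likelihood is strictly concave and tends to $-\infty$ at infinity. Hence $\hat\beta(\lambda)$ is the unique solution of

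$$
X^T\{y-A\hat\pi(\lambda)\}=\lambda P\hat\beta(\lambda). \tag{1}
$$

The MLE $\hat\pi(0)$ of the probabilities is understood in the usual extended sense (see Geyer, 2009). It is the unique point $q$ in the closure of $\{\sigma(X\beta):\beta\in\mathbb R^p\}$ that satisfies $X^TAq=X^Ty$. It exists for every sample and equals $\lim_{\lambda\downarrow0}\hat\pi(\lambda)$; see Lemma 1 in the Appendix. In a saturated model, it is $\bar y$.

The gain from shrinkage at pattern $k$ is

$$
\Delta_k(\lambda)=E\{\hat\pi_k(0)-\pi_k\}^2-E\{\hat\pi_k(\lambda)-\pi_k\}^2 .
$$

The overall gain is $\Delta(\lambda)=\sum_k\Delta_k(\lambda)=\mathrm{MSE}(\hat\pi(0))-\mathrm{MSE}(\hat\pi(\lambda))$, and the *threshold* is

$$
\Lambda=\sup\{t\ge0:\Delta(\lambda)>0\text{ for all }0<\lambda<t\}.
$$

## 4 | SUPERIORITY OF RIDGE ESTIMATORS

We begin by showing that, in general position, shrinkage improves all fitted probabilities simultaneously.

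**Theorem 1.** *Let $X$ be in general position. There are constants $c,C>0$, depending only on $X$ and $P$, with the following property. For any group sizes and any $\pi\in(0,1)^K$, put $\epsilon=\min_k\min(\pi_k,1-\pi_k)$. If $0<\lambda\le\exp(-Cn^2\epsilon^{-2n})$, then*

$$
c\,\frac{\epsilon^{2n}}{n}\,\lambda\log\frac1\lambda\;\le\;\Delta_k(\lambda)\;\le\;C\lambda\log\frac1\lambda,\qquad k=1,\dots,K.
$$

*In particular, $\Lambda>0$.*

*Remark 1.* The improvement extends to every nonzero, nonnegatively weighted sum of the individual MSEs, such as the MSE averaged over subjects.

*Remark 2.* The logarithm comes from the separated samples. When the MLE of the coefficients is finite, the penalty moves the fitted probabilities by $O(\lambda)$. Under separation, it can move them by an amount of order $\lambda\log(1/\lambda)$. General position ensures that these larger movements are beneficial on average.

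Blagus and Goeman (2020, Section 9) expected that full iteration would improve on their one-step estimators. For small penalties, Theorem 1 confirms this.

**Corollary 1.** *Let $X=I$ and $K\ge2$, and take any of the three penalties of Blagus and Goeman (2020). For given $a$ and $\pi$ and all sufficiently small $\lambda>0$, the exact ridge estimator has a strictly smaller MSE in every category than their one-step estimator with the same $\lambda$.*

## 5 | THE AMOUNT OF BENEFICIAL SHRINKAGE

The range of penalties guaranteed by Theorem 1 is doubly exponentially small in $n$. We now determine when the true range is much larger and when it is not.

Let $\pi=\sigma(X\beta)$ and $a=mf$, where $f$ is a fixed vector of positive integers and $m\to\infty$. Put $F=\operatorname{diag}(f)$, $W=\operatorname{diag}\{w(x_k^T\beta)\}$ and $J=X^TFWX$. The map $b\mapsto\mu(b)=X^TF\sigma(Xb)$ is a diffeomorphism from $\mathbb R^p$ onto an open set $\Omega$. Denote its inverse by $\nu\mapsto b(\nu)$, write $\mu_0=\mu(\beta)$, and express the loss as

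$$
\phi(\nu)=\|\sigma(Xb(\nu))-\pi\|^2,\qquad\nu\in\Omega .
$$

Define the positive definite matrix $H$ and the vector $\tau$ by

$$
H=\nabla^2\phi(\mu_0)=2J^{-1}X^TW^2XJ^{-1},\qquad \tau_i=\frac12\sum_{j,k}J_{jk}\,\partial_i\partial_j\partial_k\phi(\mu_0),
$$

and set

$$
\kappa=\operatorname{trace}(HP)+\tau^TP\beta,\qquad \omega=\tfrac12\beta^TPHP\beta. \tag{2}
$$

**Theorem 2.** *Let $X$ be in general position, $\pi=\sigma(X\beta)$ and $a=mf$.*

*(i) If $\kappa>0$, then $\Lambda\to\kappa/\omega$ as $m\to\infty$, where $\kappa/0=\infty$. If $X$ is saturated, then $\tau=0$ and $\kappa>0$ for all $f$ and $\beta$.*

*(ii) If $\kappa<0$, there are $c,C>0$, depending on $X$, $P$, $f$ and $\beta$, such that for all sufficiently large $m$,*

$$
\Delta(\lambda)>0\ \text{ for }0<\lambda\le\exp(-e^{Cm}),\qquad \Delta(\lambda)<0\ \text{ for all }\lambda\ge\exp(-e^{cm}).
$$

The next theorem shows that, with a free intercept, only saturation rules out Case (ii).

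**Theorem 3.** *Let $X$ be in general position with $K>p$, and let $P$ be a slope penalty. Then $\kappa<0$ for some $f$ and $\beta$.*

The doubly exponential dependence on $n$ in Theorem 1 is therefore unavoidable for each of these designs and penalties.

*Remark 3.* If the estimator and the fitted probabilities are linearized, the term $\tau^TP\beta$ disappears from (2), and only the positive term $\operatorname{trace}(HP)$ remains. Both terms enter the exact gain at the same order, $\lambda/m^2$. An improvement in a first-order approximation to the MSE thus need not be an improvement in the MSE itself, even in large samples.

## 6 | SUPERIORITY OF THE MLE

Without general position, the MLE can be the unique best member of the ridge family at a given parameter value.

**Theorem 4.** *Let $P$ be a slope penalty, and suppose that $X$ is not in general position. Then there are group sizes $a$ and a vector $\beta\in\mathbb R^p$ such that, for $\pi=\sigma(X\beta)$,*

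$$
\mathrm{MSE}(\hat\pi(0))<\mathrm{MSE}(\hat\pi(\lambda))\qquad\text{for every }\lambda>0 .
$$

In the construction, a linearly dependent set of patterns lies in a hyperplane, and the responses off this hyperplane are almost always separated. The penalty holds back the diverging coefficient and, in doing so, displaces the fit within the hyperplane. The sign of this displacement can be chosen so that it increases the risk.

Combining the four theorems gives the following classification.

**Corollary 2.** *For any slope penalty, the following statements are equivalent.*

*(a) $X$ is in general position.*

*(b) For all $a$ and all $\pi\in(0,1)^K$, every sufficiently small $\lambda>0$ reduces the MSE of each fitted probability.*

*(c) For all $a$ and all $\pi=\sigma(X\beta)$, some $\lambda>0$ reduces the overall MSE.*

*Among designs in general position, the saturated ones are exactly those for which $\liminf_{m\to\infty}\Lambda>0$ for all $f$ and $\beta$.*

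For full penalties, the converse to Theorem 1 holds generically.

**Proposition 1.** *If $X$ is not in general position, the conclusion of Theorem 4 holds for Lebesgue-almost every positive definite $P$.*

*Remark 4.* Some exceptions are needed. Take two populations, each with its own intercept and slope and each observed at three doses, and let $P=I$. The joint design is not in general position. However, the fit splits into two separate problems, and Theorem 1 applies to both.

## 7 | EXAMPLES

*One categorical predictor.* Let $X=I$, with equal group sizes. Theorem 2 gives $\Lambda\to2K/\sum_k\beta_k^2$ for $P=I$. For the symmetric penalty $P=I-\mathbf 1\mathbf 1^T/K$, it gives $\Lambda\to2(K-1)/\sum_k(\beta_k-\bar\beta)^2$, where $\bar\beta$ is the mean of the coefficients.

*Continuous predictors.* Linear and polynomial models in one covariate are in general position, by the Vandermonde determinant. So, with probability one, is a design of $K\ge p$ covariate vectors drawn independently from a density on $\mathbb R^{p-1}$. Theorem 1 then applies conditionally on the design.

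*Main-effects models.* The additive model for two binary factors is in general position. In any larger complete two-way layout, $p\ge4$ and the four cells of a rectangle give dependent rows. With a slope penalty, a little shrinkage therefore always helps in a $2\times2$ layout, whereas every amount of shrinkage can be harmful in a $2\times3$ layout.

*Three doses.* Let $x_k=(1,k-1)^T$ for $k=1,2,3$, let $P=\operatorname{diag}(0,1)$, and let $\pi=(1/3,2/3,8/9)^T$, so that the slope is $\log4$. Apply Lemma 5 of the Appendix with $B=\{2,3\}$ and $i=2$. Then $d=(2,-1)^T$, $h=5$ and $\partial_dh=8$. Along suitable weights with $f_1\to0$, $f_2=1$ and $f_3\to\infty$,

$$
\kappa\to10-12\log4\approx-6.6 .
$$

Case (ii) of Theorem 2 thus occurs in simple logistic regression with moderate probabilities.

## 8 | CONCLUSIONS

The principle that a little shrinkage is better than none extends from one-step estimators in saturated models to exact ridge estimators in all designs in general position with an intercept. If only the intercept is left unpenalized, it extends to no other design. The principle is, however, a weak guide to practice outside saturated models. The guaranteed improvement may come entirely from rare separated samples, and it can then be confined to penalties far smaller than any in use. The coefficient $\kappa$ is the more informative quantity in large grouped samples.

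Our results concern nonrandom penalties and the probabilities at the design points, and all comparisons are pointwise in $\pi$. Theorems 3 and 4 use unequal group sizes, and we do not know the corresponding classification for balanced groups. The exceptional full penalties in Proposition 1 also remain to be described.

## APPENDIX A

## PROOFS FOR SECTION 4

Throughout the appendices,

$$
L=\log(1/\lambda),\qquad T=\log(2+n/\lambda),\qquad G_k=\{\hat\pi_k(0)-\pi_k\}^2-\{\hat\pi_k(\lambda)-\pi_k\}^2,
$$

and $G=\sum_kG_k$. Thus $\Delta_k=EG_k$ and $|G_k|\le2|\hat\pi_k(\lambda)-\hat\pi_k(0)|$. We write $E[\,\cdot\,;\mathcal E]$ for an expectation restricted to an event $\mathcal E$. The positive constants $c$ and $C$ may change from line to line. In this appendix they depend only on $X$ and $P$.

We use two published results.

- Stewart (1989): if $X$ has full column rank, then $\|(X^TDX)^{-1}X^TD\|$ is bounded over all positive definite diagonal matrices $D$.
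- Hoffman (1952): for each matrix $Z$ there is a constant $C_Z$ such that every nonempty set $\{b:Zb\ge v\}$ contains a point of norm at most $C_Z\|v_+\|$, where $v_+$ is the componentwise positive part of $v$.

For a sample $y$, let $\mathcal Z=\{x_k:y_k>0\}\cup\{-x_k:y_k<a_k\}$. Only finitely many such sets occur as $a$ and $y$ vary, and

$$
-l(b)=\sum_{z\in\mathcal Z}n_z\log(1+e^{-z^Tb}),\qquad n_z\ge1,\quad\sum_zn_z=n .
$$

The sample is *separated* if some $u\ne0$ satisfies $z^Tu\ge0$ for all $z\in\mathcal Z$. Let $\mathcal S$ denote this event. Degenerate samples are separated by $\pm\iota$.

**Lemma 1.** *The MLE $\hat\pi(0)$ is well defined. For every sample and every $\lambda>0$,*

$$
\|A\{\hat\pi(\lambda)-\hat\pi(0)\}\|\le C\lambda T .
$$

*For samples that are not separated, the left-hand side is also at most $Cn\lambda$.*

*Proof.* For $q=\sigma(Xb)$ and $q'=\sigma(Xb')$, the mean value theorem gives $A(q-q')=DX(b-b')$ with $D$ positive definite and diagonal. Hence $A(q-q')=DX(X^TDX)^{-1}X^TA(q-q')$, and Stewart's bound yields

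$$
\|A(q-q')\|\le C\|X^TA(q-q')\|. \tag{A1}
$$

This inequality extends to the closure of the model, which proves uniqueness of $\hat\pi(0)$. For a degenerate sample, $\bar y$ belongs to the closure, so $\hat\pi(0)=\bar y=\hat\pi(\lambda)$.

Otherwise, write $\hat\beta=\hat\beta(\lambda)$. The inequalities $z^Tb\ge\min(z^T\hat\beta,T)$, $z\in\mathcal Z$, are satisfied by $\hat\beta$. By Hoffman's bound, they have a solution with $\|b\|\le CT$. For this solution,

$$
-l(b)\le-l(\hat\beta)+ne^{-T}\le-l(\hat\beta)+\lambda .
$$

Optimality of $\hat\beta$ gives $\hat\beta^TP\hat\beta\le b^TPb+2\le CT^2$, so $\|P\hat\beta\|\le CT$.

By (1) and (A1), $\hat\pi(\lambda)$ converges as $\lambda\downarrow0$ to a solution of the likelihood equations, and

$$
\|A\{\hat\pi(\lambda)-\hat\pi(0)\}\|\le C\lambda\|P\hat\beta\|\le C\lambda T .
$$

If the sample is not separated, compactness of the unit sphere gives $\max_z(-z^Tb)\ge c\|b\|$ for all $b$. Then $c\|\hat\beta\|\le-l(\hat\beta)\le-l(0)=n\log2$, which proves the second bound. □

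Let $r=r(y)=y-A\hat\pi(\lambda)$ be the vector of residuals. Clearly $r_k\le0$ if $y_k=0$, and $r_k\ge0$ if $y_k=a_k$. For a slope penalty, multiplying (1) by $\iota^T$ shows that $\sum_kr_k=0$.

**Lemma 2.** *For every $\lambda>0$, $r_k$ is nondecreasing in $y_k$ when the other counts are fixed.*

*Proof.* Let $y'$ arise from $y$ by increasing $y_k$ by one. Suppose first that neither sample is degenerate, and let $\delta$ be the resulting change in $\hat\beta(\lambda)$. Subtracting the two versions of (1) gives $(X^TDX+\lambda P)\delta=x_k$, with $D$ as in the preceding proof. Hence $x_k^T\delta\ge D_{kk}(x_k^T\delta)^2$, and so

$$
r_k(y')-r_k(y)=1-D_{kk}x_k^T\delta\ge0 .
$$

If $y=0$ is degenerate, then $r_k(y)=0$ and $r_k(y')=-\sum_{j\ne k}r_j(y')\ge0$. The case $y'=a$ is symmetric. □

**Lemma 3.** *There is a constant $c_0>0$ with the following property. For each $k$, one can fix the counts $y_j$, $j\ne k$, so that the sample is separated for every value of $y_k$, and*

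$$
r_k\big|_{y_k=a_k}-r_k\big|_{y_k=0}\ \ge\ c\lambda L\qquad\text{for }0<\lambda\le c_0/n .
$$

*Proof.* As no two rows are parallel, there is a vector $u$ with $x_k^Tu=0$ and $x_j^Tu\ne0$ for all $j\ne k$. Set $y_j=a_j$ if $x_j^Tu>0$, and $y_j=0$ if $x_j^Tu<0$. Then $u$ separates the sample for every $y_k$.

Let $y^+$ and $y^-$ be the samples with $y_k=a_k$ and $y_k=0$. Denote their residuals by $r^\pm$, and put $\rho=r_k^+-r_k^-$. Both samples are strictly separated by a small perturbation of $u$, so $\hat\pi(0)=\bar y$ for both. By Lemma 1, $\|r^\pm\|\le C\lambda T\le\sqrt\lambda$ if $c_0$ is small enough.

Consider either sample, and suppose that it is not degenerate. Put $s_j=1$ if $y_j=a_j$ and $s_j=-1$ if $y_j=0$. Then $|r_j|=a_j\sigma(-s_jx_j^T\hat\beta)\le\sqrt\lambda$, so

$$
s_jx_j^T\hat\beta\ge\log(\lambda^{-1/2}-1)\ge L/4,\qquad j=1,\dots,K. \tag{A2}
$$

It follows that $\|P\hat\beta\|\ge cL$. This is immediate for a full penalty. For a slope penalty, both signs occur among the $s_j$, and $|(x_i-x_j)^Tb|\le C\|Pb\|$ because $(x_i-x_j)^T\iota=0$. By (1),

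$$
\|r\|_1\ge c\lambda L. \tag{A3}
$$

If $y^-$ is degenerate, then $y^-=0$ and $y^+$ is not degenerate. The residuals of $y^+$ sum to zero and only the $k$th is positive. Hence $\rho=\|r^+\|_1/2$, and (A3) applies. The case of degenerate $y^+$ is symmetric.

Now suppose that neither sample is degenerate. Put $\delta=\hat\beta^+-\hat\beta^-$ and $t=x_k^T\delta$, so that $t\ge L/2$ by (A2). For $j\ne k$ we have $(r_j^+-r_j^-)x_j^T\delta\le0$. Therefore (1) gives

$$
\lambda\delta^TP\delta=\sum_j(r_j^+-r_j^-)x_j^T\delta\le\rho t .
$$

If $P$ is a full penalty, or if $x_j^T\delta\le t/2$ for some $j$, then $\delta^TP\delta\ge ct^2$ and hence $\rho\ge c\lambda L$.

In the remaining case, $P$ is a slope penalty and $x_j^T\delta>L/4$ for all $j$. Then $r_j^+<r_j^-$ for $j\ne k$, so $\rho=\sum_{j\ne k}|r_j^+-r_j^-|$. We have $\sigma(-v-v')\le2e^{-v'}\sigma(-v)$ for $v,v'\ge0$. By (A2), for small $c_0$ and $j\ne k$, the smaller of $|r_j^+|$ and $|r_j^-|$ is therefore at most half the larger. Thus $|r_j^+-r_j^-|\ge|r_j^+|/2$. Since also $\rho\ge r_k^+\ge0$, we obtain $\|r^+\|_1\le3\rho$, and (A3) completes the proof. □

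*Proof of Theorem 1.* We first show that $\hat\pi(0)=\bar y$ on $\mathcal S$. Let $u$ separate the sample. By general position, the rows orthogonal to $u$ number fewer than $p$ and are linearly independent. We can thus choose $b$ so that $\sigma(x_j^Tb)$ is arbitrarily close to $\bar y_j$ on these rows. On all other rows, $\sigma(x_j^T(b+tu))\to\bar y_j$ as $t\to\infty$. Hence $\bar y$ lies in the closure of the model, as claimed.

It follows that

$$
G_k=\frac2{a_k}(\bar y_k-\pi_k)r_k-\frac{r_k^2}{a_k^2}\qquad\text{on }\mathcal S .
$$

Condition on the counts $y_j$, $j\ne k$, and consider the conditional expectation of $(\bar y_k-\pi_k)r_k1_{\mathcal S}$. If $u$ separates a sample with $0<y_k<a_k$, then $x_k^Tu=0$, so $u$ separates it for every value of $y_k$. There are therefore two possibilities.

In the first, separation can occur only at $y_k\in\{0,a_k\}$, where $(\bar y_k-\pi_k)r_k\ge0$. In the second, it occurs for all $y_k$. The conditional expectation is then a covariance, which by Chebyshev's identity equals

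$$
\sum_{0\le i<j\le a_k}\Pr(y_k=i)\Pr(y_k=j)\,\frac{j-i}{a_k}\left(r_k\big|_{y_k=j}-r_k\big|_{y_k=i}\right).
$$

Every term is nonnegative by Lemma 2. Bounding $r_k^2$ by Lemma 1, we conclude that

$$
E[G_k;\mathcal S]\ge-C\lambda^2T^2\Pr(\mathcal S)\qquad\text{for all }\lambda>0. \tag{A4}
$$

For $\lambda\le c_0/n$, retain the term $(i,j)=(0,a_k)$ for the counts supplied by Lemma 3. The product of the probabilities involved is at least $\epsilon^{2n}$, so this term adds at least $cn^{-1}\epsilon^{2n}\lambda L$ to the right-hand side of (A4). In this range, $T\le CL$ and $\lambda T^2\le C$. Off $\mathcal S$, Lemma 1 gives $|G_k|\le Cn\lambda$. Altogether,

$$
\lambda\left(cn^{-1}\epsilon^{2n}L-Cn\right)\le\Delta_k(\lambda)\le C\lambda L .
$$

If $L\ge C'n^2\epsilon^{-2n}$ with $C'$ large enough, then $\lambda\le c_0/n$, and the first term in parentheses is at least twice the second. □

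*Proof of Corollary 1.* The one-step estimators are rational functions of $\lambda$ that equal $\bar y$ at $\lambda=0$. Their gains over the MLE are therefore $O(\lambda)$. By Theorem 1, the gains of the exact estimator are at least a positive multiple of $\lambda L$. □

## APPENDIX B

## PROOFS FOR SECTION 5

Constants may now depend on all fixed quantities, but not on $m$ or $\lambda$. Lemmas 4 and 5 hold for any design of full column rank.

Put $\hat\mu=X^Ty/m$. Let $U\subset\Omega$ be a closed ball centered at $\mu_0$, and let $\mathcal U$ be the event $\hat\mu\in U$. On $\mathcal U$, the MLE $b(\hat\mu)$ is finite, so the sample is not separated. Let $\mathcal B$ be a closed ball containing $b(U)$. For a continuously differentiable vector field $g$ on $\mathcal B$ with Jacobian $g'$, put $\|g\|_{C^1}=\sup_{\mathcal B}(\|g\|+\|g'\|)$ and

$$
\kappa_m(g)=mE\left[\nabla\phi(\hat\mu)^Tg(b(\hat\mu));\,\mathcal U\right].
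$$

The next lemma is a second-order delta method.

**Lemma 4.** *We have $\Pr(\mathcal U^c)\le Ce^{-c_1m}$ for some $c_1>0$, and $|\kappa_m(g)|\le C\|g\|_{C^1}$ with $C$ independent of $g$. As $m\to\infty$,*

$$
\kappa_m(g)\to\kappa(g):=\tau^Tg(\beta)+\operatorname{trace}\{Hg'(\beta)\}.
$$

*Proof.* The vector $\xi=\hat\mu-\mu_0$ is an average of $m$ independent, identically distributed, bounded, centered vectors. Thus $E\xi\xi^T=J/m$ and $E\|\xi\|^3=O(m^{-3/2})$. The tail bound follows from Hoeffding's inequality, so restricting these moments to $\mathcal U$ changes them by exponentially small amounts.

Since $\nabla\phi(\mu_0)=0$, a second-order expansion of $\nabla\phi$ gives $mE[\nabla\phi(\hat\mu);\mathcal U]\to\tau$. This accounts for the constant part $g(\beta)$ of the field. The remaining part of the integrand is

$$
\nabla\phi(\hat\mu)^T\{g(b(\hat\mu))-g(\beta)\}=\xi^THg'(\beta)J^{-1}\xi+o(\|\xi\|^2),
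$$

and on $\mathcal U$ its absolute value is at most $C\|g\|_{C^1}\|\xi\|^2$. Taking expectations proves both assertions. □

For $g(b)=Pb$, the limit $\kappa(g)$ is the coefficient $\kappa$ in (2).

**Lemma 5.** *Let the rows indexed by $B$ form a basis, and let $i\in B$. Define $d$ by $x_i^Td=1$ and $x_j^Td=0$ for $j\in B\setminus\{i\}$, and put*

$$
h(\beta)=\frac{\sum_k(x_k^Td)^2w(x_k^T\beta)^2}{w(x_i^T\beta)^2}.
$$

*For each $\beta$, there is a sequence of positive rational vectors $f$ along which*

$$
H\to2h(\beta)dd^T,\qquad\tau\to\tfrac32\,\partial_dh(\beta)\,d,
$$

*where $\partial_d$ is the derivative in direction $d$. Multiplying $f$ by $s>0$ multiplies both $H$ and $\tau$ by $s^{-2}$.*

*Proof.* The scaling property follows from the definitions. Under the reparameterization $\tilde\beta=X_B\beta$, where $X_B$ consists of the rows in $B$, we have $H=X_B^{-1}\tilde HX_B^{-T}$, $\tau=X_B^{-1}\tilde\tau$ and $d=X_B^{-1}\tilde d$. We may therefore assume that $B=\{1,\dots,p\}$, $X_B=I$ and $i=1$.

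Both $H$ and $\tau$ are continuous in $f\ge0$ wherever $J$ is nonsingular. It thus suffices to obtain the limits with $f_k=0$ for $k>p$. In that case, $\nu_j=f_jt_j$ with $t_j=\sigma(b_j)$, and $J=\operatorname{diag}\{f_jw(\beta_j)\}$. As a function of $t$, the loss is $\Phi(t)=\sum_k\{q_k(t)-\pi_k\}^2$, where $q_k(t)=\sigma(x_k^Tb)$ does not depend on $f$. With subscripts on $\Phi$ denoting derivatives at the true value,

$$
H_{jj'}=\frac{\Phi_{jj'}}{f_jf_{j'}},\qquad\tau_j=\frac12\sum_{j'}\frac{w(\beta_{j'})\Phi_{jj'j'}}{f_jf_{j'}} .
$$

Set $f_1=1$ and let $f_2,\dots,f_p\to\infty$. The only surviving terms are $\Phi_{11}$ in $H_{11}$ and $\frac12w(\beta_1)\Phi_{111}$ in $\tau_1$. Let primes denote derivatives in $t_1$. Since $q_k'=(x_k^Td)w(x_k^T\beta)/w(\beta_1)$, we have

$$
\Phi_{11}=2\sum_k(q_k')^2=2h,\qquad\Phi_{111}=6\sum_kq_k'q_k''=\frac{3\,\partial_dh}{w(\beta_1)} .\qquad\square
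$$

*Proof of Theorem 2.* By the implicit function theorem, if $U$ and $\theta_0>0$ are small enough, the equation $\nu+\theta Pb(\nu)=v$ has a smooth solution $\nu(v,\theta)$ for $v\in U$ and $|\theta|\le\theta_0$, with $\nu(v,0)=v$. On $\mathcal U$ and for $\lambda\le\theta_0m$, equation (1) shows that $\hat\beta(\lambda)=b(\nu(\hat\mu,\lambda/m))$. Taylor's formula in $\theta$ gives

$$
\phi(v)-\phi(\nu(v,\theta))=\theta\,\nabla\phi(v)^TPb(v)-\theta^2\psi(v,\theta),
$$

where $\psi$ is continuous and $\psi(\mu_0,0)=\omega$. By Lemma 4, for $0<\lambda\le\theta_0m$,

$$
\frac{m^2\Delta(\lambda)}\lambda=\kappa+o(1)-\lambda E[\psi(\hat\mu,\lambda/m);\mathcal U]+R_m(\lambda), \tag{B1}
$$

where the $o(1)$ term does not depend on $\lambda$ and $R_m(\lambda)=m^2\lambda^{-1}E[G;\mathcal U^c]$. We have

$$
|R_m(\lambda)|\le Cm^2e^{-c_1m}T,\qquad R_m(\lambda)\ge-Cm^2e^{-c_1m}(n+\lambda T^2). \tag{B2}
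$$

The first bound follows from Lemma 1. For the second, apply (A4) on $\mathcal S\subset\mathcal U^c$, and the second bound of Lemma 1 on $\mathcal U^c\setminus\mathcal S$.

*Case (i).* By (B1) and the first bound in (B2), $m^2\Delta(\lambda)/\lambda\to\kappa-\omega\lambda$ for each fixed $\lambda>0$. By the second bound, $m^2\Delta(\lambda)/\lambda\ge\kappa-\omega\lambda-o(1)$ uniformly on every bounded interval $(0,M]$. Together, these statements give $\Lambda\to\kappa/\omega$.

If $X$ is saturated, then $\sigma(Xb(\nu))=F^{-1}X^{-T}\nu$, so $\phi$ is quadratic. Hence $\tau=0$ and $\kappa=\operatorname{trace}(HP)>0$.

*Case (ii).* The positive assertion follows from Theorem 1, because $n$ is proportional to $m$.

Since $\kappa<0$, we have $P\beta\ne0$ and so $\omega>0$. Shrink $U$ and $\theta_0$ so that $\psi\ge0$. For $\exp(-e^{c_1m/2})\le\lambda\le\theta_0m$, we have $T\le\log(2+n)+e^{c_1m/2}$. Then (B1) and (B2) give $m^2\Delta(\lambda)/\lambda\le\kappa+o(1)<0$, uniformly in this range.

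It remains to consider $\lambda\ge\theta_0m$. Choose $\delta>0$ smaller than the radius of $U$ and such that

$$
\|\mu(b)-\mu_0\|+\delta<\theta_0\|Pb\|\qquad\text{whenever }\|b-\beta\|\le\delta .
$$

Equation (1) reads $\hat\mu-\mu(\hat\beta)=(\lambda/m)P\hat\beta$. If $\|\hat\mu-\mu_0\|\le\delta$, it forces $\|\hat\beta-\beta\|>\delta$, and hence $\|\hat\pi(\lambda)-\pi\|\ge c$. This event has probability tending to one. The MSE of the ridge estimator is thus bounded away from zero uniformly in $\lambda\ge\theta_0m$, while that of the MLE tends to zero. □

*Proof of Theorem 3.* Take any $p+1$ rows. They satisfy a relation $\sum_j\zeta_jx_j=0$ in which every $\zeta_j\ne0$, and multiplication by $\iota^T$ gives $\sum_j\zeta_j=0$. Choose $i$ with $|\zeta_i|$ maximal, and choose $k$ with $\zeta_i\zeta_k<0$. Let $B$ consist of the $p$ chosen indices other than $k$, and define $d$ and $h$ as in Lemma 5. Then $s:=x_k^Td=-\zeta_i/\zeta_k\ge1$. By Lemma 5, it suffices to find $\beta$ with

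$$
2d^TPd+\tfrac32\,\{\partial_d\log h(\beta)\}\,d^TP\beta<0. \tag{B3}
$$

The vector $d$ is nonzero and orthogonal to at least one row, so it is not a multiple of $\iota$. Hence $d^TPd>0$. As $\iota^TPd=0$, the nonzero vector $Pd$ is not a multiple of $x_k$. If $s=1$, it does not even belong to the span of $x_i$ and $x_k$. Otherwise it would be a multiple of $x_i-x_k$, which would give $d^TPd=0$.

We can therefore choose $u$ with $x_k^Tu=0$ and $d^TPu<0$, and with $x_i^Tu>0$ in the case $s=1$. After a small perturbation within $x_k^\perp$, we also have $x_j^Tu\ne0$ for all $j\ne k$.

Put $\beta=t\iota+Mu$ and let $M\to\infty$. In the numerator of $h$, all terms except the $k$th tend to zero together with their derivatives. Since $(\log w)'(v)=-\tanh(v/2)$,

$$
\partial_d\log h(\beta)\to2\operatorname{sign}(x_i^Tu)-2s\tanh(t/2).
$$

Either $s>1$ or $x_i^Tu>0$, so this limit is positive for a sufficiently negative fixed $t$. Meanwhile, $d^TP\beta=Md^TPu\to-\infty$. Hence (B3) holds for large $M$. □

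## APPENDIX C

## PROOFS FOR SECTION 6

Suppose that $X$ is not in general position. Then there is a minimal linearly dependent set of at most $p$ rows. Write its index set as $B_0\cup\{k_0\}$, where $k_0\notin B_0$. Call an index set $I$, disjoint from $B_0$, *admissible* if the rows in $B_0\cup I$ are linearly independent.

**Lemma 6.** *Let $P$ be a slope penalty. There is an admissible $I$ with $|B_0\cup I|=p-1$ and the following property. If $u\ne0$ is orthogonal to the rows in $B_0\cup I$ and $x_j^Tu\ne0$, then*

$$
Pu\notin\operatorname{span}\{x_i:i\in I\cup\{j\}\}. \tag{C1}
$$

*Proof.* Let $V$ be the orthogonal complement of the rows in $B_0$. Since $\iota\notin V$, the matrix $P$ defines an inner product on $V$. For admissible $I$, put

$$
Q(I)=\min\{v^TPv:v\in V,\ x_i^Tv=1\text{ for all }i\in I\}.
$$

Among admissible sets of size $\dim V-1$, choose $I$ to minimize $Q$.

Put $I'=I\cup\{j\}$, and suppose that $Pu=\sum_{i\in I'}\alpha_ix_i$. Multiplication by $\iota^T$ gives $\sum_i\alpha_i=0$. Let $(u_i)_{i\in I'}$ be the basis of $V$ dual to $(x_i)_{i\in I'}$, and let $v=\sum_iu_i$. The feasible set for $Q(I'\setminus\{i\})$ is the line $v+\mathbb Ru_i$, and $u_j$ is a multiple of $u$.

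Since $v^TPu=\sum_i\alpha_i=0$, we have $Q(I)=v^TPv$. By the choice of $I$, $v$ is then the minimizer on each of these lines. Thus $v^TPu_i=0$ for all $i\in I'$, so $v=0$. This contradicts $x_j^Tv=1$. □

*Proof of Theorem 4.* Take $I$ and $u$ from Lemma 6, and put $B=B_0\cup I$ and $N=\{k:x_k^Tu=0\}$. Then $N\supset B\cup\{k_0\}$ and $u^TPu>0$. Scale $u$ so that $\min_{k\notin N}|x_k^Tu|=1$, and let $j$ attain this minimum.

The rows in $N$ form a design of full rank with parameter space $u^\perp$. In this proof, the objects $f$, $\mu$, $\hat\mu$, $\phi$, $H$, $\tau$, $h$ and $\kappa(\cdot)$ refer to this smaller design, whose true parameter is denoted by $\gamma$.

*Step 1: Choice of the parameters.* The vector

$$
g_0=Pu-\frac{u^TPu}{x_j^Tu}\,x_j
$$

belongs to $u^\perp$. By (C1), it is not in the span of the rows in $I$. Its expansion in the basis $B$ therefore has a nonzero coefficient at some $i\in B_0$. Let $d\in u^\perp$ be the corresponding dual vector from Lemma 5. Then $d^Tg_0\ne0$. Also $x_{k_0}^Td\ne0$, because $B_0\cup\{k_0\}$ is minimally dependent.

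We claim that $\partial_dh$ does not vanish identically. Choose $v\in u^\perp$ with $x_i^Tv=0$ and $x_{k_0}^Tv\ne0$. If $h(v+td)$ were constant in $t$, then

$$
\sum_{k\in N}(x_k^Td)^2\,w(x_k^Tv+t\,x_k^Td)^2=h(v)\,w(t)^2
$$

would hold for real $t$, and hence as an identity of meromorphic functions. The poles of $w(t)^2=\{2\cosh(t/2)\}^{-4}$ are purely imaginary and have order four and leading coefficient one. Each pole of a summand on the left thus has the positive leading coefficient $(x_k^Td)^{-2}$, so no poles cancel. The summand $k_0$ has poles with nonzero real part, whereas the right-hand side has none. This proves the claim.

Fix $\gamma$ with $\partial_dh(\gamma)\ne0$. By Lemma 5, there is a positive integer vector $f$ with $\tau^Tg_0\ne0$. Replacing $u$ by $-u$ changes the sign of $g_0$, so we may assume that $\tau^Tg_0<0$.

For $k\notin N$, put $z_k=\operatorname{sign}(x_k^Tu)x_k$, and let $\mathcal T=\{k\notin N:z_k^Tu=1\}$. Define a vector field on $u^\perp$ by

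$$
g(v)=Pu-(u^TPu)\frac{\sum_{k\in\mathcal T}a_ke^{-z_k^Tv}z_k}{\sum_{k\in\mathcal T}a_ke^{-z_k^Tv}} .
$$

Set $a_k=1$ for $k\notin N\cup\{j\}$. As $a_j\to\infty$, we have $g(\gamma)\to g_0$ and $g'(\gamma)\to0$. We can therefore fix $a_j$ so that

$$
\kappa(g)<0. \tag{C2}
$$

For $k\in N$, let $a_k=mf_k$.

We first work at the boundary point $\pi^*=\lim_{t\to\infty}\sigma(X(\gamma+tu))$, and denote the gain there by $\Delta^*$. Under $\pi^*$, the counts outside $N$ are deterministic: $y_k=a_k$ if $x_k^Tu>0$, and $y_k=0$ if $x_k^Tu<0$. Lemma 1 still applies, since it concerns individual samples.

*Step 2: The effective penalty on $u^\perp$.* Let $U$ and $U'$ be closed balls in $\Omega$ centered at $\mu_0$, with $U'$ strictly larger, and let $\mathcal B\subset u^\perp$ be a closed ball containing $b(U')$. For $v\in u^\perp$, consider the equation

$$
\sum_{k\notin N}a_k\sigma\{-z_k^T(v+tu)\}\,z_k^Tu=\lambda u^TP(v+tu). \tag{C3}
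$$

Its left-hand side is positive and decreasing in $t$, and its right-hand side is affine and strictly increasing. It thus has a unique solution $t=t_\lambda(v)$, which is smooth in $v$. At this solution, put

$$
\alpha_k=\frac{a_k\sigma\{-z_k^T(v+tu)\}}{\lambda L},\qquad g_\lambda(v)=\frac{P(v+tu)}L-\sum_{k\notin N}\alpha_kz_k\in u^\perp ,\qquad 0<\lambda<1.
$$

We show that $\|g_\lambda-g\|_{C^1}\to0$ as $\lambda\downarrow0$. All limits in this step are uniform over $v\in\mathcal B$. Equation (C3) forces $t\to\infty$, and then takes the form

$$
e^{-t}\Big\{\sum_{k\in\mathcal T}a_ke^{-z_k^Tv}+o(1)\Big\}=\lambda t\{u^TPu+o(1)\}.
$$

Hence $t+\log t=L+O(1)$, so $t/L\to1$. It follows that $\alpha_k\to0$ for $k\notin\mathcal T$, and

$$
\alpha_k\to(u^TPu)\frac{a_ke^{-z_k^Tv}}{\sum_{k'\in\mathcal T}a_{k'}e^{-z_{k'}^Tv}}\qquad\text{for }k\in\mathcal T .
$$

Thus $g_\lambda\to g$. Implicit differentiation shows that $g_\lambda'$ is the restriction to $u^\perp$ of

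$$
S-\frac{Suu^TS}{u^TSu},\qquad S=\frac PL+\sum_{k\notin N}\alpha_k\,\sigma\{z_k^T(v+tu)\}\,z_kz_k^T .
$$

The matrix $S$ converges uniformly, and $u^TSu\to u^TPu>0$. The derivatives therefore converge uniformly too, and their limit must be $g'$.

*Step 3: Small penalties.* Suppose that $\hat\mu\in U$, and put $\hat\gamma=b(\hat\mu)$. The sample is not degenerate, since $0<\iota^T\hat\mu<\sum_{k\in N}f_k$. The point $\lim_{t\to\infty}\sigma(X(\hat\gamma+tu))$ satisfies the likelihood equations, so it equals $\hat\pi(0)$. In particular, the MLE makes no error outside $N$.

Write $\hat\beta(\lambda)=\gamma_\lambda+tu$ with $\gamma_\lambda\in u^\perp$, and put $\nu_\lambda=\mu(\gamma_\lambda)$. By Lemma 1, $\|\nu_\lambda-\hat\mu\|\le C\lambda T/m$. For large $m$, we therefore have $\nu_\lambda\in U'$ for all $\lambda\le1/e$. The component of (1) along $u$ is (C3), and the full equation becomes

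$$
\hat\mu-\nu_\lambda=\theta g_\lambda(\gamma_\lambda),\qquad\theta=\lambda L/m .
$$

By Step 2, the fields $g_\lambda$ are bounded in $C^1$ for all $\lambda$ below a constant that does not depend on $m$. For these $\lambda$, Taylor's formula gives, on $\mathcal U$,

$$
G\le\phi(\hat\mu)-\phi(\nu_\lambda)\le\theta\,\nabla\phi(\hat\mu)^Tg_\lambda(\hat\gamma)+C\theta^2 .
$$

On $\mathcal U^c$ we use $|G|\le C\lambda T$ and $T\le L+\log(2+n)$. Lemma 4 now yields

$$
\frac{m^2\Delta^*(\lambda)}{\lambda L}\le\kappa_m(g)+C\|g_\lambda-g\|_{C^1}+C\lambda L+Cm^2e^{-c_1m}\log(2+n).
$$

By (C2) and Step 2, there is a $\lambda_0\in(0,1/e)$, independent of $m$, such that for all large $m$,

$$
\Delta^*(\lambda)\le\frac{\kappa(g)}{2m^2}\,\lambda L<0,\qquad0<\lambda\le\lambda_0. \tag{C4}
$$

*Step 4: The remaining penalties.* There is a $\delta>0$ such that $\|\hat\pi(\lambda)-\pi^*\|\ge\delta$ for all $m$, all $\lambda\ge\lambda_0$ and all samples possible under $\pi^*$. Otherwise, some sequence of such fits would converge to $\pi^*$. The samples would eventually be nondegenerate, with coefficients $v+tu$ satisfying $v\to\gamma$ and $t\to\infty$. These coefficients satisfy (C3), whose left-hand side would stay bounded while its right-hand side tends to infinity. This is impossible.

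The MSE of the MLE under $\pi^*$ tends to zero as $m\to\infty$. We can thus fix $m$ so that (C4) holds and $\Delta^*(\lambda)\le-\delta^2/2$ for all $\lambda\ge\lambda_0$.

*Step 5: Finite coefficients.* All group sizes are now fixed, and constants may depend on them. Put $\chi(\lambda)=\lambda L$ for $\lambda\le\lambda_0$ and $\chi(\lambda)=1$ otherwise. We have shown that $\Delta^*\le-c\chi$ on $(0,\infty)$. By Lemma 1, $\|\hat\pi(\lambda)-\hat\pi(0)\|\le C\chi(\lambda)$ for every sample. Moreover,

$$
\Delta(\lambda)=\sum_y\{\hat\pi(0)-\hat\pi(\lambda)\}^T\Big[\Pr\nolimits_\pi(y)\{\hat\pi(0)+\hat\pi(\lambda)-2\pi\}\Big].
$$

The sum is finite, and the expression in square brackets is Lipschitz in $\pi\in[0,1]^K$, uniformly in $\lambda$. Hence

$$
\Delta(\lambda)\le\{-c+C\|\pi-\pi^*\|\}\chi(\lambda)\qquad\text{for all }\lambda>0 .
$$

Taking $\beta=\gamma+tu$ with $t$ finite and sufficiently large completes the proof. □

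*Proof of Corollary 2.* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Theorem 4 shows that (c) implies (a). The final assertion follows from Theorems 2 and 3. □

*Proof of Proposition 1.* Fix any admissible $I$ with $|B_0\cup I|=p-1$, and choose $u$ and $j$ as at the start of the proof of Theorem 4. These choices do not involve $P$. The span in (C1) has dimension less than $p$, so the symmetric matrices that violate (C1) form a proper linear subspace. For every positive definite $P$ outside this subspace, both (C1) and $u^TPu>0$ hold, and Steps 1 to 5 apply unchanged. □
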